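# What a Dependency Network Learns from Its Own Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependency network learns its tables by counting and draws outputs by pseudo-Gibbs sampling. We ask what happens when it is trained repeatedly on unlimited amounts of its own output. The tables stay unchanged exactly when the network is consistent. Near a consistent network, retraining converges geometrically, its limit agrees with Besag's pseudo-likelihood estimator to first order, and the leading term of the error in full-conditional divergence never increases. Far from consistency, retraining is universal. For every continuous map of a cube into itself, there is a binary network with positive tables and generalized inputs in which certain table entries follow that map, to any prescribed accuracy per generation, forever. In particular, retraining can fail to converge on an open set of data distributions, and it can be chaotic.

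## 1 Introduction

This paper studies a dependency network that is trained, generation after generation, on its own output data.

A dependency network (Heckerman et al., 2000) keeps one conditional probability table (CPT) $\theta_i(X_i|Y_i)$ for each variable. In the formulation of Takabatake and Akaho (2021), it has two operations:

- **Learning.** From a data distribution $p$, node $i$ sets $\theta_i(X_i|Y_i)=p(X_i|Y_i)$.
- **Sampling.** Randomly selected nodes redraw their values from their CPTs. The outputs follow the stationary distribution $\pi$ of this chain.

We call the alternation of these operations *retraining*. For a Bayesian or Markov network fitted by maximum likelihood, retraining with unlimited outputs changes nothing. For a dependency network, $\pi(X_i|Y_i)$ need not equal $\theta_i(X_i|Y_i)$, so retraining is a nontrivial dynamical system. Where does it go? We give three answers.

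- Its fixed points are exactly the consistent networks (Theorem 1).
- Near a consistent network, it acts as a contraction in the metric of the full-conditional divergence, transverse to the consistent networks. It computes the pseudo-likelihood estimator to first order without returning to the original data (Theorem 2).
- With generalized inputs, it can imitate any continuous map forever (Theorem 3, the main result). With direct inputs, it can do so for any prescribed number of generations (Theorem 5).

Takabatake and Akaho (2021, 2026) interpreted the firing of a node as an m-projection, as did Kuo and Wang (2019), and bounded the error of the first generation. Lowd (2012) converted dependency networks into Markov networks by a closed formula. Liu and Ihler (2012) showed that a Hessian-weighted average of node-wise estimators is asymptotically equivalent to the pseudo-likelihood estimator of Besag (1975). Theorem 2 shows that sampling and counting alone achieve the same effect.

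Training on generated data has been studied for other models (Bertrand et al., 2024; Shumailov et al., 2024), with an emphasis on sampling and approximation errors. Here there is no sampling error and every regression is solved exactly. Complex dynamics are known for learning in games (Andrade et al., 2021) and for multi-agent performative prediction (Piliouras and Yu, 2023). To our knowledge, the retraining of dependency networks has not been analyzed.

Section 2 defines retraining. Section 3 treats its fixed points and their neighborhoods, and Section 4 treats its global behavior. Section 5 concludes. All proofs are in the Appendix.

## 2 Dependency Networks and Retraining

The variables $X=X_0\dots X_{n-1}$ take finitely many values, and $X_{-i}$ denotes all of them except $X_i$. We write $\langle f\rangle_p$ for the expectation of $f$ under $p$, and $H$ for entropy.

### 2.1 Inputs and Pseudo-Gibbs Sampling

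The input $Y_i$ of node $i$ is a function of $X_{-i}$. Following Takabatake and Akaho (2021), we call it *direct* if it is a subset of the variables, and *generalized* if it is an arbitrary function, such as the leaf of a decision tree or decision graph. All CPT entries in this paper are strictly positive.

One step of pseudo-Gibbs sampling selects node $i$ with probability $c_i>0$ and *fires* it, that is, redraws $X_i$ from $\theta_i(X_i|Y_i)$. The stationary distribution $\pi=\pi_\theta$ is positive and is the unique distribution satisfying

$$\pi=\sum_i c_i\pi_i,\qquad \pi_i(X):=\pi(X_{-i})\,\theta_i(X_i|Y_i).\tag{1}$$

Here $\pi_i$ is the m-projection of $\pi$ onto the full-conditional manifold

$$E(\theta_i)=\{p: p(X_i|X_{-i})=\theta_i(X_i|Y_i)\}.$$

The network is *consistent* if these manifolds have a common point, which must then be $\pi$.

We use the full-conditional divergence

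$$FC(p\|q)=\sum_i c_i\left\langle\ln\frac{p(X_i|X_{-i})}{q(X_i|X_{-i})}\right\rangle_p .$$

Minimizing it over $q$ is the same as maximizing the pseudo-likelihood with weights $c_i$. We also use Theorem 4 of Takabatake and Akaho (2021): if $\theta_i=p(X_i|Y_i)$, then

$$KL(p\|E(\theta_i)):=\min_{q\in E(\theta_i)}KL(p\|q)=H_p(X_i|Y_i)-H_p(X_i|X_{-i}).\tag{2}$$

### 2.2 Retraining

The inputs and the probabilities $c_i$ are held fixed, and only the CPTs are relearned. Let $\theta(p)$ denote the tables $p(X_i|Y_i)$. One generation is described by either of the maps

$$R(\theta):=\theta(\pi_\theta),\qquad T(p):=\pi_{\theta(p)}.$$

Starting from data $p$, generation $t$ has tables $\theta^t=R^{t-1}(\theta(p))$ and output distribution $T^t(p)$. Generation 1 is the usual learned network. Both maps are rational and smooth at positive arguments.

The output distributions of consistent networks form the set

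$$\mathcal M:=\{q>0:\ q(X_i|X_{-i})=q(X_i|Y_i)\text{ for all }i\}.$$

## 3 Information Geometry of Retraining

### 3.1 Fixed Points

**Theorem 1.** *Let $\pi=\pi_\theta$ and $\theta'=R(\theta)$. Then*

$$\sum_i c_i\big\langle H(\theta'_i(\cdot|Y_i))-H(\theta_i(\cdot|Y_i))\big\rangle_\pi=\sum_i c_i\big[KL(\pi_i\|\pi)+KL(\pi\|E(\theta_i'))\big].\tag{3}$$

*Consequently, $R(\theta)=\theta$ if and only if $\theta$ is consistent, and $T(p)=p$ if and only if $p\in\mathcal M$.*

Thus an inconsistent network never relearns itself. Averaged over its own outputs, its relearned tables are strictly noisier than the original ones. Equation (3) is a relative of the classical fact that entropy production vanishes only under detailed balance (Schnakenberg, 1976).

Equation (3) suggests that the noise grows until the network becomes consistent. However, the averaging distribution $\pi$ also changes between generations. Section 4 shows that this change can sustain motion forever.

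### 3.2 Convergence to the Pseudo-Likelihood Estimator

Fix $q\in\mathcal M$, and let $\mathcal H$ be the space of functions with mean zero under $q$. Every positive distribution is uniquely of the form $q_f:=qe^f/\langle e^f\rangle_q$ with $f\in\mathcal H$.

We have $q_f\in\mathcal M$ exactly when, for each $i$, the differences $f(a,x_{-i})-f(b,x_{-i})$ depend on $x_{-i}$ only through $y_i$. Such functions form a linear subspace $\mathcal S\subseteq\mathcal H$.

Expanding each conditional divergence to second order gives

$$FC(q_f\|q_g)=\tfrac12\|f-g\|^2+O\big((\|f\|+\|g\|)^3\big),\qquad \|f\|^2:=\sum_i c_i\langle \mathrm{Var}_q(f|X_{-i})\rangle_q.\tag{4}$$

This is a Euclidean norm on $\mathcal H$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$ for this norm, and define $f_t$ by $T^t(q_f)=q_{f_t}$.

**Theorem 2.** *There is a linear map $\Gamma$ on $\mathcal H$, self-adjoint for $\|\cdot\|$, whose eigenvalues lie in $[0,1]$ and whose fixed space is $\mathcal S$, such that the following hold for sufficiently small $f$.*

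1. *For each fixed $t$, $f_t=\Gamma^tf+O(\|f\|^2)$, and*
$$FC(q\|T^t(q_f))=\tfrac12\|\Pi f\|^2+\tfrac12\|\Gamma^t(f-\Pi f)\|^2+O(\|f\|^3).\tag{5}$$
2. *The sequence $f_t$ converges geometrically to some $f_\infty\in\mathcal S$.*
3. *Let $f_{PL}$ minimize $FC(q_f\|q_g)$ over $g\in\mathcal S$. Both $f_\infty$ and $f_{PL}$ equal $\Pi f+O(\|f\|^2)$.*

Suppose that the true distribution is $q\in\mathcal M$ and that $q_f$ is the empirical distribution of $N$ independent samples. For fixed $n$ and $N\to\infty$, we have $f=O_P(N^{-1/2})$. The limit of retraining therefore differs from the pseudo-likelihood estimator by $O_P(1/N)$. By Eq. (5), the leading term of the error is nonincreasing in $t$. It strictly decreases whenever $f$ has a component with eigenvalue in $(0,1)$.

For example, take the chain $X_0-X_1-X_2$ of $\pm1$ variables, with neighbors as inputs, $c_i=1/3$ and uniform $q$. The spurious interaction $x_0x_1x_2$ has eigenvalue $1/3$. Each generation removes two thirds of it to first order.

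## 4 Retraining Far from Consistency

### 4.1 Generalized Inputs

For binary variables, we identify $\theta$ with the list of all entries $\theta_i(1|y_i)$. A *box* is a product of nondegenerate closed subintervals of $(0,1)$, one for each entry. Let $\mathcal Z=[1/4,3/4]^d$.

**Theorem 3.** *Let $F:\mathcal Z\to\mathcal Z$ be continuous and let $\varepsilon>0$. There is a network with binary variables, $c_i=1/n$, and generalized inputs taking at most $d+4$ values each, with the following property. There are $d$ distinguished CPT entries $z(\theta)$ and two disjoint boxes $\mathcal K_A,\mathcal K_B$, on each of which $z$ ranges over $\mathcal Z$, such that:*

1. *$R$ maps $\mathcal K_A$ into $\mathcal K_B$ and $\mathcal K_B$ into $\mathcal K_A$, and it maps interior points to interior points;*
2. *$|z(R(\theta))-F(z(\theta))|_\infty<\varepsilon$ for all $\theta\in\mathcal K_A\cup\mathcal K_B$.*

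The boxes have full dimension, so the behavior requires no symmetry or exact tuning of the tables.

**Corollary 4.** *There is a network of this kind for which both of the following hold.*

1. *$T^t(p)$ fails to converge for every $p$ in a nonempty open set of positive distributions.*
2. *For every binary sequence $b_1,b_2,\dots$, there is a positive $p$ such that one fixed entry of $\theta^t$ lies in $[0.3,0.4]$ when $b_t=0$ and in $[0.6,0.7]$ when $b_t=1$.*

The construction gives every main node two pairs of CPT rows, which we call *batteries*. A charged battery has nearly deterministic rows. It confines the sampler to a path of states that evaluates a Bernstein polynomial of $F$. Using the battery makes its relearned rows noisy, in agreement with Theorem 1.

The other battery is used only rarely, and mostly at states where an error is unusually short-lived. Its relearned rows are therefore sharper than the worst rows of the charged battery. Restoring a signal in this way goes back to von Neumann (1956). In the next generation, the batteries exchange roles.

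### 4.2 Direct Inputs

Generalized inputs can be replaced by additional nodes that fire frequently. The tables of these nodes drift slowly, so the resulting statement has a finite horizon.

**Theorem 5.** *For $F$ and $\varepsilon$ as in Theorem 3, there is a network with direct inputs and $d$ distinguished CPT entries $z$ with the following property. For every $t_0$, the probabilities $c_i$ can be chosen so that each point of $\mathcal Z$ equals $z(\theta)$ for some positive $\theta$ satisfying*

$$|z(R^{t+1}(\theta))-F(z(R^t(\theta)))|_\infty<\varepsilon\qquad(0\le t<t_0).$$

## 5 Conclusion and Future Work

Retraining stops only at consistent networks. Near them, it removes the part of the estimation error that is due to inconsistency and recovers the pseudo-likelihood estimator to first order. Elsewhere, it can imitate any continuous map, even with positive tables and unlimited output data.

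We have not settled whether retraining with direct inputs always converges eventually. Theorem 5 gives only arbitrarily long transients. Another open problem is the behavior when the inputs, as well as the tables, are relearned in each generation.

## Appendix

### Proof of Theorem 1

By Eq. (1),

$$\sum_i c_iKL(\pi_i\|\pi)=H(\pi)-\sum_i c_iH(\pi_i)=\sum_i c_i\big[H_\pi(X_i|X_{-i})-\langle H(\theta_i(\cdot|Y_i))\rangle_\pi\big].$$

By Eq. (2),

$$KL(\pi\|E(\theta_i'))=\langle H(\theta_i'(\cdot|Y_i))\rangle_\pi-H_\pi(X_i|X_{-i}).$$

Adding these with weights $c_i$ gives Eq. (3).

If $\theta'=\theta$, then Eq. (3) forces $\pi_i=\pi$ for all $i$. Hence $\pi$ lies on every $E(\theta_i)$. Conversely, a common point of the manifolds satisfies Eq. (1), so it equals $\pi$, and $\theta'=\theta$. Applying this to $\theta=\theta(p)$ gives the statement about $T$. ∎

### Proof of Theorem 2

On $L^2(q)$, define the orthogonal projections

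$$D_if=f-\mathbb E_q[f|X_{-i}],\qquad P_if=\mathbb E_q[f|X_iY_i]-\mathbb E_q[f|Y_i].$$

The range of $P_i$ consists of the functions of $X_iY_i$ with mean zero given $Y_i$. Since $q\in\mathcal M$, these also have mean zero given $X_{-i}$. Thus the range of $P_i$ lies in that of $D_i$, and $D_i-P_i$ is an orthogonal projection.

On $\mathcal H$, put $D=\sum_ic_iD_i$, $P=\sum_ic_iP_i$ and $\Gamma=D^{-1}P$. We have $\|f\|^2=\langle f\,Df\rangle_q$ and $0\preceq P\preceq D$. Hence $\Gamma$ is self-adjoint for $\|\cdot\|$, with eigenvalues in $[0,1]$. Moreover, $\Gamma f=f$ if and only if $D_if=P_if$ for all $i$. This says that each $D_if$ is a function of $X_iY_i$, which is equivalent to $f\in\mathcal S$.

To first order in $f$,

$$\ln\frac{q_f(X_i|Y_i)}{q(X_i|Y_i)}=P_if,\qquad \ln\frac{q_f(X_i|X_{-i})}{q(X_i|X_{-i})}=D_if.$$

Dividing Eq. (1) by $\pi=q_{f_1}$ gives

$$\sum_i c_i\,\frac{q_f(X_i|Y_i)}{q_{f_1}(X_i|X_{-i})}=1.$$

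Its first-order part is $Pf=Df_1$. So the smooth map $f\mapsto f_1$ has derivative $\Gamma$ at $0$. Together with Eq. (4), this proves statement 1.

Write $f_t=u_t+v_t$ with $u_t=\Pi f_t$. By Theorem 1, the map $f\mapsto f_1-\Gamma f$ vanishes on $\mathcal S$, and its derivative at $f$ is $O(\|f\|)$. Therefore

$$f_{t+1}=u_t+\Gamma v_t+O(\|f_t\|\,\|v_t\|).$$

Choose $\rho<1$ larger than the norm of $\Gamma$ on $\mathcal S^\perp$. For small $f$, induction gives

$$\|f_t\|\le3\|f\|,\qquad \|v_t\|\le\rho^t\|f\|,\qquad \|u_{t+1}-u_t\|\le C\rho^t\|f\|^2.$$

This proves statement 2 and $f_\infty=\Pi f+O(\|f\|^2)$.

Finally, Eq. (4) and the implicit function theorem show that $g\mapsto FC(q_f\|q_g)$ has a nondegenerate critical point on $\mathcal S$ at $g=\Pi f+O(\|f\|^2)$. This function is convex, being an affine function plus a positive combination of log-sum-exp functions. The critical point is therefore its unique minimizer. ∎

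### Proof of Theorem 3

Steps 1–5 prove the theorem for randomized inputs, and Step 6 removes the randomization. The constants are chosen in the order $L,m,\beta,\gamma,\delta,s,K$.

**Step 1: Randomized inputs.** There are $m+1$ binary *main nodes*: a *coin* (node $0$) and a *register* (nodes $1,\dots,m$). Each has four CPT rows $A_0,A_1,B_0,B_1$. The coin also has rows $Z_1,\dots,Z_d$, and we set $z_l=\theta_0(1|Z_l)$.

For now, each firing of node $i$ first draws a fresh row $y$ with probability $W_i(y|x_{-i})$. If $\bar\pi$ is the stationary distribution, one generation is

$$R_W(\theta)_i(v|y)=\frac{\sum_{x:\,x_i=v}\bar\pi(x)W_i(y|x_{-i})}{\sum_x\bar\pi(x)W_i(y|x_{-i})}.\tag{6}$$

A pair $(i,x_{-i})$ is an edge $\{x,x\oplus e_i\}$ of the cube $\{0,1\}^{m+1}$. Thus $W$ assigns a distribution over rows to each edge. The *rate* from $x$ to $x\oplus e_i$ is the probability that firing node $i$ makes this move.

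Battery $A$ is *charged* if $\theta_i(1-v|A_v)\in[\delta^2,\delta]$ for all $i,v$. It is *spent* if all these entries lie in $[\gamma,1-\gamma]$. The same definitions apply to $B$. Let $\mathcal K_A$ be the box where $A$ is charged, $B$ is spent and $z\in\mathcal Z$. Define $\mathcal K_B$ with the roles reversed. The boxes are disjoint when $\delta<\gamma$.

**Step 2: Two paths and their holes.** Let $m\ge20$ and $J_0=0^m$. Obtain $J_r$ from $J_{r-1}$ by flipping the coordinate congruent to $r$ modulo $m$. This sequence has period $2m$. The Hamming distance between $J_r$ and $J_{r'}$ equals the cyclic distance between $r$ and $r'$ modulo $2m$.

Define a path $C_A$ in the cube as follows. The register runs through $J_0,\dots,J_{2m-2}$. The coin starts at $0$ and is flipped once at each $r$ divisible by $4$ with $0<r<2m-2$. We call these coin edges *rungs*. Along the path they alternate between *up* ($0\to1$) and *down* ($1\to0$). The path is induced: two of its states are adjacent in the cube only if they are consecutive.

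For each main node $i$ and value $v$, choose a state $x\in C_A$ with $x_i=v$ as follows, and call $h=x\oplus e_i$ the *hole* of $(i,v)$.

- For the coin, take the state with register $J_2$ if $v=0$, and $J_6$ if $v=1$.
- For a register node, take a state with register $J_r$ such that coordinate $i$ equals $v$ in all of $J_{r-3},\dots,J_{r+3}$. This is possible because each value persists for $m$ consecutive indices.

We claim that $h\notin C_A$, that $x$ is the only neighbor of $h$ in $C_A$, and that no two holes are adjacent.

For the two coin holes, the first two claims follow by inspection, and these holes are not adjacent to each other. For a register hole, every $x'\in C_A$ within distance $3$ of $x$ has $x'_i=v$. This gives the first two claims. If another hole $h'=x'\oplus e_{i'}$ were adjacent to $h$, then $x'$ would be within distance $3$ of $x$, so $x'_i=v$. Then $i'\ne i$, since otherwise $h'$ is the hole of $(i,v)$. Hence $h'_i=v\ne h_i$, which forces $h'=x\in C_A$, a contradiction.

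Let $u$ equal $0101\dots$ on the register and $0$ on the coin, and put $C_B=C_A\oplus u$. In a word $J_r\oplus J_{r'}$, at most two pairs of neighboring letters differ. In the register part of $u$, all $m-1$ pairs differ. One flip changes this count by at most two, so

$$\operatorname{dist}(C_A,C_B)\ge(m-3)/2>7.$$

**Step 3: Evaluating $F$ on the path.** Extend $F$ continuously to $[0,1]^d$ with values in $\mathcal Z$, and shrink it slightly toward the center of $\mathcal Z$. This gives a map $\tilde F$ into a compact convex subset of the interior of $\mathcal Z$, within $\varepsilon/3$ of $F$ on $\mathcal Z$. Choose $L$ so that the Bernstein polynomial

$$\tilde F_L(z)=\sum_{g\in\{0,\dots,L\}^d}\tilde F(g/L)\prod_k\binom L{g_k}z_k^{g_k}(1-z_k)^{L-g_k}$$

is within $\varepsilon/3$ of $\tilde F$.

We say that an edge *has constant $t$* if it draws $A_1$ with probability $t$ and $A_0$ otherwise. Fix a walk by unit steps that starts at $0$ and visits all of $\{0,\dots,L\}^d$. Taking $m$ large enough, assign the rungs in order:

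- For a step $+e_l$ of the walk, use the next up rung. For a step $-e_l$, use the next down rung. This *reading rung* always draws $Z_l$.
- At the first visit to $g$, use the next $d$ rungs as *display rungs* $(g,1),\dots,(g,d)$. Rung $(g,l)$ draws $Z_l$ with probability $\beta$, and otherwise has constant $\tilde F_l(g/L)$.
- Skipped and leftover rungs have constant $1/2$.

Each register edge of $C_A$ has a constant in $(0,1)$, chosen next.

Consider the *ideal chain*, which moves only along $C_A$ and in which row $A_v$ always outputs $v$. It is reversible; let $\nu_z$ be its stationary distribution. The *mass* of a rung is the total weight of its two endpoints.

A register edge can impose any positive ratio between the weights of its endpoints. We can therefore choose the register constants so that, at $z=(1/2,\dots,1/2)$, the unnormalized mass of display rung $(g,l)$ is $\prod_k\binom L{g_k}$, and that of every other rung is $\beta^2$.

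Now move to any $z\in\mathcal Z$, keeping the weight of the first state fixed, and put $\lambda_l=z_l/(1-z_l)$. The ratio across a reading rung is multiplied by $\lambda_l^{\pm1}$, according to its direction. The ratio across a display rung is multiplied by $1+O(\beta)$. The other ratios do not change. Hence, with constants depending only on $L$, $d$ and the walk:

- display rung $(g,l)$ has mass $(1+O(\beta))\prod_k\binom L{g_k}\lambda_k^{g_k}$;
- the share of this mass with coin value $1$ is $\tilde F_l(g/L)+O(\beta)$;
- the reading rungs have total mass $O(\beta^2)$.

Let $G_l(z)$ be the value of Eq. (6) for the entry $z_l$, computed with $\nu_z$. Display rungs enter with weight $\beta$ and reading rungs with weight $1$. Consequently,

$$G(z)=\tilde F_L(z)+O(\beta).$$

Fix $\beta$ so small that $G$ maps $\mathcal Z$ into its interior and $|G-F|_\infty<\varepsilon$ on $\mathcal Z$.

Let $w$ be the smallest positive row probability on the edges of $C_A$, and set

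$$\gamma=\tfrac w3\min_{z\in\mathcal Z,\ x\in C_A}\nu_z(x).$$

Then $0<\gamma<1/4$.

**Step 4: The remaining edges.** An *$A$-edge* is an edge with both endpoints within distance $3$ of $C_A$. Orient each $A$-edge outside the path toward its endpoint nearer to $C_A$. If the distances are equal, orient it away from a hole when it has one as an endpoint, and arbitrarily otherwise. This is possible because holes are not adjacent.

An oriented edge in direction $i$ draws row $A_v$, where $v$ is coordinate $i$ of its head. There is one exception for each $(i,v)$. The edge from the hole $h$ of $(i,v)$ to its neighbor $x\in C_A$ draws $B_v$ with probability $\delta/4$, and $A_v$ otherwise.

Define $W$ on the edges near $C_B$ by the symmetry $x\mapsto x\oplus u$, which exchanges rows $A_v$ and $B_{v\oplus u_i}$ at node $i$ and fixes each $Z_l$. Every remaining edge draws the four battery rows uniformly. The symmetry exchanges $\mathcal K_A$ and $\mathcal K_B$, so it suffices to analyze $\mathcal K_A$.

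**Step 5: One generation.** Let $\theta\in\mathcal K_A$ and $\delta\to0$. The constants below are uniform in $\theta$ and independent of $\delta$.

On an oriented $A$-edge, the forward rate is at least $1-2\delta$ and the backward rate is at most $2\delta$. On any edge that is not an $A$-edge, both rates are at least $\gamma/2$.

Let $S_k$ be the $\bar\pi$-probability of being at distance $k$ from $C_A$. Every state at distance $k+1$ has a move to distance $k$ with rate at least $\gamma/2$. Balancing the flow across this cut gives $S_{k+1}=O(S_k)$ for all $k$, and $S_{k+1}=O(\delta S_k)$ for $k\le2$. Hence

$$S_1=O(\delta),\qquad S_2=O(\delta^2),\qquad \sum_{k\ge3}S_k=O(\delta^3).\tag{7}$$

The restriction of $\bar\pi$ to $C_A$ therefore satisfies the normalization and balance equations of the ideal chain up to $O(\delta)$. That chain has rates bounded below uniformly in $z$, so

$$\bar\pi(x)=\nu_z(x)+O(\delta)\qquad(x\in C_A).\tag{8}$$

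We now evaluate Eq. (6) for each type of row.

*Rows $Z_l$.* By Eqs. (7) and (8), the new value of $z$ is $G(z)+O(\delta)$.

*Rows $A_v$.* For each main node $i$, some edge of $C_A$ in direction $i$ draws both $A_0$ and $A_1$ with probability at least $w$. By Eq. (8), the numerator of Eq. (6) is at least $3\gamma-O(\delta)$ for both output values. The denominator is at most $1$. Thus battery $A$ becomes spent, with strict inequalities.

*Rows $B_v$.* Let $h=x\oplus e_i$ be the hole of $(i,v)$. We examine the balance equation at $h$.

The state $x$ has a neighbor $x\oplus e_j\in C_A$ with $j\ne i$. Then $h\oplus e_j$ is at distance exactly $1$ from $C_A$. So at least two edges are oriented out of $h$, and its total exit rate lies between $2(1-2\delta)$ and $m+1$.

The rate from $x$ to $h$ lies between $\gamma\delta/4$ and $5\delta/4$. Every other neighbor of $h$ is at distance $1$ or $2$ from $C_A$. Those at distance $1$ have probability $O(\delta)$ and enter $h$ against the orientation. Those at distance $2$ have probability $O(\delta^2)$. Their total flow into $h$ is therefore $O(\delta^2)$. Since $\bar\pi(x)$ is bounded below,

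$$\frac{\gamma\delta}{4(m+1)}\le\frac{\bar\pi(h)}{\bar\pi(x)}\le\frac58\delta+O(\delta^2).\tag{9}$$

The edge $\{x,h\}$ is the only $A$-edge in direction $i$ that draws $B_v$. Any other edge that draws this row has both endpoints at distance at least $3$ from $C_A$. Hence

$$R_W(\theta)_i(1-v|B_v)=\frac{\frac\delta4\bar\pi(h)+O(\delta^3)}{\frac\delta4(\bar\pi(x)+\bar\pi(h))+O(\delta^3)}=\frac{\bar\pi(h)}{\bar\pi(x)}+O(\delta^2).$$

By Eq. (9), this lies strictly between $\delta^2$ and $\delta$ for small $\delta$. Thus battery $B$ becomes charged.

Fixing a sufficiently small $\delta$, we have proved:

> $(\ast)$ $R_W$ maps each box into the interior of the other, and $|z(R_W(\theta))-F(z(\theta))|_\infty<\varepsilon$ on both boxes.

By compactness, $(\ast)$ also holds for every map uniformly close enough to $R_W$ on the boxes. Equation (6) is continuous in $W$, because every row is drawn on some edge. We may therefore perturb $W$ so that all its probabilities are positive multiples of $2^{-s}$ for some $s$.

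**Step 6: Removing the randomization.** Add $s$ groups of $K$ binary *source nodes* without inputs, and let $\xi\in\{0,1\}^s$ list the parities of the groups. Extend both boxes by letting each source entry range over $[1/4,3/4]$. The stationary marginal of a source equals its table, so $R$ preserves these entries exactly.

Give main node $i$ a deterministic input $Y_i(x_{-i},\xi)$ that equals $y$ for exactly $2^sW_i(y|x_{-i})$ values of $\xi$. Here $x_{-i}$ refers to the other main nodes. All nodes are selected with equal probability.

We claim that, as $K\to\infty$, the stationary law of the main state and $\xi$ tends to $\bar\pi\otimes\text{uniform}$, uniformly on the boxes.

Observe the stationary sampler at time $0$ and fix $j$. Consider the last $j$ firings of main nodes, together with the $j+1$ runs of source firings before, between and after them. The run lengths are geometric with mean $sK/(m+1)$. The identities of the $j$ main nodes are uniform and independent of the runs.

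With probability tending to $1$, each run fires at least $\sqrt K$ distinct sources in every group. Condition on such a sequence of selected nodes and on the history before a run. The group parities after that run are then independent, and each has bias at most $2^{-\sqrt K}$.

Thus, up to $o(1)$ in total variation, the $j$ main firings use fresh uniform values of $\xi$, and so does the observation at time $0$. The main state has then made $j$ steps of the chain of Step 1. That chain converges to $\bar\pi$ uniformly over starting states and over the boxes, since all entries are at least $\delta^2$. Letting $K\to\infty$ and then $j\to\infty$ proves the claim.

It follows that the main entries of $R(\theta)$ converge uniformly to $R_W(\theta)$. For large $K$, they satisfy $(\ast)$. Since the source entries are preserved, both statements of the theorem follow. ∎

### Proof of Corollary 4

Apply Theorem 3 with $d=1$, $\varepsilon=0.05$, and a continuous $F$ satisfying

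$$F(0.3)=F(0.7)=\tfrac14,\qquad F(0.4)=F(0.6)=\tfrac34.$$

The positive distributions $p$ with $\theta(p)$ in the interior of $\mathcal K_B$ form an open set. It is nonempty because it contains $\pi_\theta$ for every interior point $\theta$ of $\mathcal K_A$. For such $p$, the distributions $T^t(p)$ stay in a compact set of positive distributions, while $\theta(T^t(p))$ alternates between two disjoint compact sets. Hence $T^t(p)$ does not converge.

For statement 2, put $I_0=[0.3,0.4]$, $I_1=[0.6,0.7]$ and $b_0=0$. Take a segment in $\mathcal K_A$ that $z$ maps onto $I_0$. Suppose that $z\circ R^t$ maps a closed subsegment onto $I_{b_t}$. On that subsegment, the continuous function $z\circ R^{t+1}$ takes values below $0.3$ and above $0.7$. It therefore maps a smaller closed subsegment onto $I_{b_{t+1}}$.

These nested subsegments have a common point $\theta$. For $p=\pi_\theta$ we have $\theta^t=R^t(\theta)$, so $z(\theta^t)\in I_{b_t}$ for all $t\ge1$. ∎

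### Proof of Theorem 5

Take the main nodes, the boxes and the positive $W$ from Step 5 above. For each main node $i$, add a node $V_i$ whose values are the rows of node $i$. Its inputs are the other main nodes, and its CPT is $W_i$. The only input of main node $i$ is $V_i$. All inputs are now direct.

Select each main node with probability $\eta/(m+1)$ and each $V_i$ with probability $(1-\eta)/(m+1)$. Repeat the argument of Step 6, with runs of $V$-firings in place of runs of source firings. As $\eta\to0$, each run fires every $V_i$ with probability tending to $1$. Hence, for tables $(W',\theta)$, the stationary distribution tends to

$$\bar\pi(x)\prod_iW'_i(v_i|x_{-i}),$$

where $\bar\pi$ is computed from $W'$ and $\theta$. Consequently,

$$R(W',\theta)\to(W',R_{W'}(\theta)),$$

uniformly on compact sets of positive tables.

Choose a closed ball of positive tables around $W$, of radius $r>0$, on which $(\ast)$ holds for every $W'$. Choose $\eta$ so small that, for $W'$ in this ball and $\theta$ in either box, one generation moves $W'$ by less than $r/t_0$ and the new main entries satisfy $(\ast)$.

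Start from $(W,\theta)$ with any $\theta\in\mathcal K_A$. The tables of the added nodes stay in the ball for $t_0$ generations, so the required inequality holds in each of them. ∎

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24:179–195, 1975.

D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, 1:49–75, 2000.

K.-L. Kuo and Y. J. Wang. Pseudo-Gibbs sampler for discrete conditional distributions. *Annals of the Institute of Statistical Mathematics*, 71:93–105, 2019.

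Q. Liu and A. Ihler. Distributed parameter estimation via pseudo-likelihood. *ICML*, 2012.

D. Lowd. Closed-form learning of Markov networks from dependency networks. *UAI*, 2012.

G. Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. *EC*, 2023.

J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Reviews of Modern Physics*, 48:571–585, 1976.

I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117, 2026.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.
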